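# A Short Proof of Range and Bound Consistency in Translational Constraint Answer Set Solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drescher and Walsh translate finite-domain constraints into logic programs on which unit-propagation enforces range or bound consistency. We obtain both results from one short argument about fixpoints. It applies whenever every conflict region of the constraint lies inside an encoded one, as it does in their translation, and it reads two misprinted rules in their intended direction. We also give self-contained proofs of their range and bound consistency results for *all-different*.

**Keywords:** answer set programming, unit-propagation, range consistency, bound consistency

## 1 Introduction

One way to handle finite-domain constraints in Answer Set Programming (ASP) is to compile them into rules and leave all inference to the ASP solver. The strength of such a translation is measured by the local consistency that unit-propagation attains on it. The central result of Drescher and Walsh (2010a, Theorems 3 and 4) is that, for an arbitrary constraint, their *range encoding* attains range consistency and their *bound encoding* attains bound consistency. The arc consistency theorem quoted in the same paper is due to Gent (2002) and is not our subject.

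Drescher and Walsh prove the two theorems separately. Each proof follows a chain of propagation steps from the current ranges out to a conflict region, through the nogood of that region, and back to the value to be pruned. The proof for the range encoding also takes for granted that the atom describing the current range of a variable is true. This needs an argument when values are removed one at a time. Two later papers restate the theorems without proof (Drescher and Walsh 2010b; 2011). We know of no other proof, though we have not been able to consult the thesis of Drescher (2015). For *all-different*, the underlying decomposition is due to Bessière et al. (2009), whose proof relies on the characterization of range consistency by Leconte (1996).

We treat both encodings at once. In either of them, every literal in the nogood of a conflict region says that some variable lies in some interval. At a fixpoint, such a literal is true if its interval contains the domain, and is not false if its interval meets the domain. An unsupported value therefore exhibits a nogood that is unit or violated, and a fixpoint has no such nogood. The step taken for granted in the original proof is supplied by looking at the shortest initial interval that has not been excluded.

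The encodings, and the use of the nogood of an enclosing region, belong to Drescher and Walsh. Reading domains off a propagated assignment is familiar from Ohrimenko et al. (2009). It is also standard to view local consistencies as one test applied either to all values or only to the extreme ones; see Demirović et al. (2026) for a recent formulation.

Section 2 fixes the terminology. Section 3 presents the encodings, proves the theorem and applies it to *all-different*. Section 4 concludes.

## 2 Background

### 2.1 Answer Set Programming and Nogoods

A *signed literal* is $\mathbf{T}x$ or $\mathbf{F}x$ for an atom $x$, and $\overline\sigma$ denotes $\sigma$ with the opposite sign. An *assignment* $\mathbf A$ is a set of signed literals without a complementary pair. We call $\sigma$ *true* if $\sigma\in\mathbf A$, *false* if $\overline\sigma\in\mathbf A$, and *unassigned* otherwise. An atom $x$ has the status of $\mathbf Tx$.

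A *nogood* is a set of signed literals that must not all be true. *Unit-propagation* reports a conflict when they are. When one literal of a nogood is unassigned and the others are true, it makes that literal false. It thus stops without conflict exactly at the assignments with the following property, which we call *fixpoints*:

> **(U)** Every nogood contains a false literal or at least two unassigned literals.

Programs give rise to nogoods through their completion (Gebser et al. 2007). Write a rule body as signed literals $\sigma_1,\dots,\sigma_m$, with $\mathbf Tx$ for $x$ and $\mathbf Fx$ for $\mathit{not}\ x$. We need these cases:

- An integrity constraint with this body gives $\{\sigma_1,\dots,\sigma_m\}$.
- A rule with this body that is the only rule for its head $h$ gives $\{\sigma_1,\dots,\sigma_m,\mathbf Fh\}$ and $\{\overline{\sigma_i},\mathbf Th\}$ for each $i$.
- An atom $x$ that occurs in no head gives $\{\mathbf Tx\}$. A choice rule with an empty body leaves its atoms free.
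- A cardinality constraint $\leftarrow k\,\{x_1,\dots,x_n\}$ stands for all $k$-element subsets of $\{\mathbf Tx_1,\dots,\mathbf Tx_n\}$.

Solvers also assign truth values to bodies, but this does not affect our results. After propagation without conflict, the body of an integrity constraint is false, and the body of the only rule for $h$ has the same status as $h$. Hence (U) holds for the nogoods above.

### 2.2 Constraint Satisfaction and Consistency

A *constraint* $c$ on distinct variables $v_1,\dots,v_n$ is a set of allowed tuples in $[1,d]^n$. During search, each variable $v$ has a current *domain* $dom(v)\subseteq[1,d]$. The *hull* of a non-empty domain is the smallest interval containing it.

A *bound support* for $a\in dom(v)$ is an allowed tuple in which $v=a$ and every other variable lies in the hull of its domain. The constraint is *range consistent* if all values of all domains have bound supports. It is *bound consistent* if the minimum and maximum of each domain do. As in the proofs of Drescher and Walsh, unit-propagation *enforces* one of these properties if, at every fixpoint, the domains are non-empty and the property holds.

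A *conflict region* is a product of non-empty intervals $[l_1,u_1]\times\dots\times[l_n,u_n]\subseteq[1,d]^n$ that contains no allowed tuple. We call a family of conflict regions *complete* if every conflict region is contained in one of its members. Drescher and Walsh add a rule for each conflict region, so their family is complete. The maximal conflict regions also form a complete family.

## 3 Encoding Constraints

Fix a constraint $c$ and a family $\mathcal F$ of its conflict regions. For ease of comparison, rules carry the same numbers as in Drescher and Walsh (2010a).

### 3.1 Range Encoding

For each variable $v$ and $1\le l\le u\le d$, the atom $r(v,l,u)$ expresses $v\in[l,u]$. It is governed by

$$
\begin{array}{lrll}
(5)& r(v,l,u)&\leftarrow \mathit{not}\ r(v,1,l-1),\ \mathit{not}\ r(v,u+1,d)\\
(6)&&\leftarrow r(v,l,u),\ \mathit{not}\ r(v,l-1,u)&\quad(l>1)\\
(7)&&\leftarrow r(v,l,u),\ \mathit{not}\ r(v,l,u+1)&\quad(u<d)
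\end{array}
$$

The atoms $r(v,1,0)$ and $r(v,d+1,d)$ occur in no head, so they are false at every fixpoint. Each region in $\mathcal F$ contributes an integrity constraint whose nogood is

$$\{\mathbf Tr(v_1,l_1,u_1),\dots,\mathbf Tr(v_n,l_n,u_n)\}.$$

Under an assignment, $dom(v)$ consists of the values $a$ for which $r(v,a,a)$ is not false.

The original display of (6) and (7) has the two atoms of each rule exchanged. We follow the direction stated in the accompanying text and used in the original proof. The displayed version would force all ranges to be true, which contradicts the completion of (5) when $d\ge2$.

### 3.2 Bound Encoding

Here the atom $b(v,i)$ expresses $v\le i$, a representation that goes back to Crawford and Baker (1994). The rules are

$$
\begin{array}{lrll}
(9)&\{b(v,1),\dots,b(v,d)\}&\leftarrow\\
(10)&&\leftarrow b(v,i),\ \mathit{not}\ b(v,i+1)&\quad(1\le i<d)\\
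(11)&&\leftarrow \mathit{not}\ b(v,d)
\end{array}
$$

The atom $b(v,0)$ occurs in no head, so it is false at every fixpoint. Each region in $\mathcal F$ contributes an integrity constraint whose nogood is

$$\{\mathbf Fb(v_1,l_1-1),\mathbf Tb(v_1,u_1),\dots,\mathbf Fb(v_n,l_n-1),\mathbf Tb(v_n,u_n)\}.$$

Under an assignment, $dom(v)$ consists of the values $a$ such that $a\le i$ for each true $b(v,i)$ and $a>i$ for each false $b(v,i)$.

In both encodings, the truth values induced by an allowed tuple violate no nogood, so propagation loses no solution.

### 3.3 Consistency of Both Encodings

The nogood of a region consists of literals of the following kinds, where $1\le l\le u\le d$. Each says that $v$ lies in an interval, which we call *its interval*.

| literal of $v$ | $\mathbf Tr(v,l,u)$ | $\mathbf Fb(v,l-1)$ | $\mathbf Tb(v,u)$ |
|---|---|---|---|
| its interval | $[l,u]$ | $[l,d]$ | $[1,u]$ |

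**Lemma 1.** *At a fixpoint of either encoding, $dom(v)$ is non-empty, and each such literal of $v$ in that encoding is*

*(a) true if its interval contains $dom(v)$, and*

*(b) not false if its interval meets $dom(v)$.*

*Proof.* In the bound encoding, (10) and (11) yield $1\le p\le q\le d$ such that $b(v,i)$ is false exactly for $i<p$ and true exactly for $i\ge q$. Thus $dom(v)=[p,q]$, and (a) and (b) can be read off.

In the range encoding, (6) and (7) pass falsity from an interval down to its singletons, which gives (b). For the rest, we drop $v$ from the atoms. By (U), the nogoods of (5) say:

> $(\ast)$ If two of $r(1,l-1)$, $r(l,u)$, $r(u+1,d)$ are false, the third is true. If the middle one is true, the outer two are false.

In particular $r(1,d)$ is true, so there is a least $p\ge1$ for which $r(1,p)$ is not false. Then $r(p+1,d)$ is not true, by $(\ast)$ or because $p=d$. Since $r(1,p-1)$ is false, $(\ast)$ shows that $r(p,p)$ is not false. Hence $p\in dom(v)$.

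Now let $dom(v)\subseteq[l,u]$. Then $l\le p$, so $r(1,l-1)$ is false. By the symmetry $a\mapsto d+1-a$, so is $r(u+1,d)$. By $(\ast)$, $r(l,u)$ is true. ∎

**Theorem 1.** *Let $c$ be any constraint, encoded with a complete family $\mathcal F$ of conflict regions. Then unit-propagation enforces range consistency of $c$ in the range encoding, and bound consistency of $c$ in the bound encoding.*

*Proof.* Consider a fixpoint. The domains are non-empty by Lemma 1. Suppose that $a\in dom(v)$ has no bound support, where in the bound encoding $a$ is the minimum or maximum of $dom(v)$. The product of $\{a\}$ with the hulls of the other domains is then a conflict region. Let $\delta$ be the nogood of a member of $\mathcal F$ that contains it.

The literals of the other variables in $\delta$ are true by (a), and those of $v$ are not false by (b). In the range encoding, $v$ has only one literal in $\delta$. In the bound encoding it has two, with intervals $[l,d]$ and $[1,u]$ that contain $a$. By (a), the first is true if $a$ is the minimum, and the second is true if $a$ is the maximum. So $\delta$ has no false literal and at most one unassigned literal, contradicting (U). ∎

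The proof does not depend on how the fixpoint was reached. The theorem therefore holds after arbitrary decisions and in the presence of further nogoods, whether learned or contributed by other constraints.

**Example 1.** It would not suffice for $\mathcal F$ merely to cover the forbidden tuples. Let $n=d=2$, forbid $(1,1)$ and $(1,2)$, and encode only these two one-point regions. In either encoding, propagation from the empty assignment leaves two literals unassigned in each of the two nogoods. The unsupported value $1$ remains in $dom(v_1)$. A complete family contains $[1,1]\times[1,2]$, whose nogood removes it.

### 3.4 The *all-different* Constraint

The *all-different* constraint allows the tuples with pairwise distinct entries. Its conflict regions are represented compactly by one cardinality constraint for each $1\le l\le u\le d$:

$$
(8)\qquad \leftarrow u-l+2\ \{r(v_1,l,u),\dots,r(v_n,l,u)\}
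$$

For a set $S$ of $u-l+2$ variables, let $B(S,l,u)$ be the region that confines the variables in $S$ to $[l,u]$ and lets the others range over $[1,d]$. By the pigeonhole principle, it is a conflict region. The next lemma is the interval case of the theorem of Hall (1935). We include its classical proof, a version of the greedy rule of Glover (1967).

**Lemma 2.** *The regions $B(S,l,u)$ form a complete family for all-different.*

*Proof.* Take any conflict region. Visit the variables in non-decreasing order of the upper ends of their intervals, and give each the least unused value in its interval. The region contains no allowed tuple, so this fails at some variable, whose interval $[l',u]$ is already used up. Let $l\le l'$ be least such that all of $[l,u]$ is used.

Consider a variable that received a value in $[l,u]$. The upper end of its interval is at most $u$, by the order of the visits. The lower end is at least $l$, since otherwise the smaller, unused value $l-1$ would have been available to it. These $u-l+1$ variables and the failing one form a set $S$ such that $B(S,l,u)$ contains the given region. ∎

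For the time bounds below, we assume that each cardinality constraint is propagated with a counter of its true atoms, rather than by listing its nogoods.

**Corollary 1.** *For all-different, unit-propagation on (5–8) enforces range consistency. With counters for (8), it takes $\mathcal O(nd^2)$ time along a branch of the search tree.*

*Proof.* The nogood of $B(S,l,u)$ contains the nogood $\{\mathbf Tr(v,l,u)\mid v\in S\}$ of (8), and the condition in (U) passes to supersets. A fixpoint of (5–8) is therefore a fixpoint of the range encoding with the family of Lemma 2, and Theorem 1 applies.

Along a branch, each atom is assigned at most once. Rules (5–7) give $\mathcal O(nd^2)$ nogoods of bounded size, so each is inspected a bounded number of times. Each of the $\mathcal O(d^2)$ constraints (8) increments its counter at most $n$ times. It scans its $n$ atoms at most once, when the counter reaches $u-l+1$. ∎

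Drescher and Walsh state $\mathcal O(nd^3)$ here. Bessière et al. (2009) already remark, for their decomposition, that a factor of $d$ can be saved by waking constraints selectively.

To combine (8) with the bound encoding, the range atoms are defined by the following rules in place of (5–7):

$$
\begin{array}{lrl}
(12)& r(v,l,u)&\leftarrow \mathit{not}\ b(v,l-1),\ b(v,u)\\
(13)&&\leftarrow r(v,l,u),\ b(v,l-1)\\
(14)&&\leftarrow r(v,l,u),\ \mathit{not}\ b(v,u)
\end{array}
$$

**Corollary 2.** *For all-different, unit-propagation on (8–14) enforces bound consistency. With counters for (8), it takes $\mathcal O(nd^2)$ time along a branch of the search tree.*

*Proof.* By Theorem 1 and Lemma 2, it suffices to show that a fixpoint of (8–14) satisfies (U) for the nogood of each $B(S,l,u)$ in the bound encoding. Suppose instead that all literals of this nogood are true, apart from at most one unassigned literal. Choose $v\in S$ so that all literals of the other variables in $S$ are true. By (12), $r(w,l,u)$ is true for all $w\in S\setminus\{v\}$. By (8), $r(v,l,u)$ is then false. But now the nogood $\{\mathbf Fb(v,l-1),\mathbf Tb(v,u),\mathbf Fr(v,l,u)\}$ of (12) contradicts (U).

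Rules (9–14) give $\mathcal O(nd^2)$ nogoods of bounded size, so the time bound follows as in Corollary 1. ∎

## 4 Conclusions

Range and bound consistency hold for the same reason. Given a complete family of conflict regions, an unsupported value in the range encoding, or an unsupported bound in the bound encoding, exhibits a nogood that is unit or violated. The rules that represent a variable enter only through Lemma 1, and the constraint enters only through the completeness of the family. For *all-different*, completeness is Hall's theorem for intervals.
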